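# Byzantine-resilient Distributed Training under Per-Gradient Errors: Tight Redundancy Bounds and Nonlinear Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

DRACO protects a sum of $B$ gradients against $s$ adversarial nodes by evaluating each gradient $2s+1$ times, with each node sending one vector. In principle the same redundancy corrects much more: $s$ wrong evaluations of *every* gradient, even when they are spread over all the nodes. We determine what this stronger guarantee costs. Let $r$ be the redundancy and $C$ the total number of gradient-sized vectors sent to the server. At $r=2s+1$, no compression is possible. Summing gradients before sending them is useless up to $r=4s$, and up to $r=6s$ for linear encoders, and both thresholds are exact. For large $r/s$, the optimal product $rC$ is $(2e+o(1))sB$ for linear schemes. It is $(e+o(1))sB$ for nonlinear schemes that have a finite condition number at even one point. Nonlinear codes therefore halve the required redundancy. Our optimal codes are built from exterior powers, and the nonlinear ones append a few inner products to each message.

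## 1 Introduction

Distributed training is exposed to malicious machines, and also to honest machines that occasionally compute the wrong value [HTM+21]. In the second case, faults need not stay within a few nodes. When each node evaluates many gradients, every node may get one of them wrong.

Chen, Wang, Charles and Papailiopoulos [CWCP18] introduced DRACO, in which a parameter server (PS) recovers the exact sum of $B$ gradients despite $s$ adversarial nodes. Each gradient is evaluated $2s+1$ times and each node sends a single vector. They also proved that this redundancy is necessary. The attack in their proof is much weaker than their adversary, since it only falsifies $s$ evaluations of one gradient. If the nodes forwarded all their evaluations, a majority vote would defeat this attack on all $B$ gradients at once.

DRACO gives up that protection when it compresses. For $s=1$, its repetition code has three nodes send the sum of the same three gradients. If two of the nodes miscompute different gradients by the same offset, the vote is wrong, although each gradient was evaluated correctly at least twice.

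In this paper, we ask whether better codes can keep both the compression and the protection. We allow $s$ errors per gradient, a model that contains that of DRACO, and study the tradeoff between the redundancy $r$ and the total communication $C$. For large batches and models, our results are as follows.

| Encoders | Coding each gradient separately is optimal iff | Optimal $rC/(sB)$ as $r/s\to\infty$ |
|---|---|---|
| Linear | $r\le 6s$ | $2e$ |
| Arbitrary | $r\le 4s$ | $e$ if well-conditioned; between $2$ and $e$ in general |

In particular, suppose each of $P$ nodes may send only one vector. The redundancy must then rise from $2s+1$ to about $e\,sB/P$, which grows with the batch size. For comparison, existing codes applied to small blocks of gradients give $rC\approx 8sB$.

Our codes have two ingredients. The first is a linear code on an exterior power of $\mathbb R^n$, which withstands the worst placement of errors about as well as a random one. The second is a quadratic checksum: a node appends the inner products of its message with its own evaluations. This makes errors at unknown locations almost as cheap as errors at known ones. The matching lower bound follows a potential function that the adversary drains one evaluation at a time.

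**Related Work.** Gradient coding was introduced for stragglers by Tandon et al. [TLDK17]. Ye and Abbe [YA18] showed how extra redundancy shortens the messages. SOLON [CCW+21] does this against $s$ adversarial nodes, where compression by a factor $k$ costs redundancy $2s+k$. The linear part of our block code is theirs. Interaction and gradient evaluations at the PS can lower the redundancy to $s+1$ [HMYB25, WHM26]. These works bound the number of faulty *nodes*, and we know of no earlier treatment of the tradeoff studied here. Local fault budgets appear in reliable broadcast [PP05].

The idea of using inner products and positive definiteness to beat linear codes comes from the polytope codes of Kosut, Tong and Tse [KTT14]; see also [FKW16]. Those codes transmit or store a message, whereas ours compute a sum from inconsistent copies. Exterior powers have been used in regenerating codes [DLW21]. Our potential function is built on the Harder–Narasimhan filtration, also known as the principal partition of a submodular function [Fuj09]. Our bound for arbitrary encoders integrates marginal entropies, as in the area theorem for erasure channels [AKtB04].

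## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. The space $\Lambda^\ell\mathbb R^n$ is the $\ell$th exterior power, with basis vectors $\mathbf e_\alpha$ indexed by the $\ell$-subsets $\alpha\subseteq[n]$. Throughout, $s\ge1$.

**Distributed Training.** In one iteration, the PS needs the sum of $\mathbf g_1,\dots,\mathbf g_B\in\mathbb R^d$. Node $j\in[P]$ is allocated a set $A_j\subseteq[B]$ of gradients. Let $V_i$ be the set of nodes allocated gradient $i$, and let $r_i=|V_i|$. A scheme has *redundancy* $r$ if $r_i\le r$ for all $i$.

Node $j$ obtains an evaluation $\mathbf y_{j,i}$ of each $\mathbf g_i$ with $i\in A_j$. It sends $\mathbf z_j=E_j((\mathbf y_{j,i})_{i\in A_j})\in\mathbb R^{m_j}$. The PS applies a decoder $D$ to the received messages $\mathbf R$. Schemes are deterministic and use one round. The *communication* is
$$C=\frac1d\sum_{j=1}^P m_j .$$
DRACO has $C=P$.

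**Compute Error Model.** A *$t$-pattern* is a set $F$ of pairs $(j,i)$ with $j\in V_i$, in which each gradient $i$ occurs at most $t$ times. We write $S_j=\{i:(j,i)\in F\}$.

In an attack, an omniscient adversary replaces some evaluations by arbitrary vectors. It may also make some nodes adversarial, and these send arbitrary messages. The pattern of the attack consists of the replaced evaluations and all pairs $(j,i)$ with $j$ adversarial and $i\in A_j$.

**Definition 1.** A scheme *tolerates $s$ errors per gradient* if $D(\mathbf R)=\sum_i\mathbf g_i$ for all gradients and all attacks whose pattern is an $s$-pattern.

Such a scheme tolerates any $s$ adversarial nodes. Our codes handle the full definition, while our lower bounds use no adversarial nodes.

An unrestricted encoder can pack a vector into one real number [CCW+21], so a lower bound needs either some regularity or a count of bits. We treat both. A scheme is *linear* if its encoders are linear, with any decoder.

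**Definition 2.** A scheme is *well-conditioned* if there are gradients $\mathbf G^0$, with error-free messages $\mathbf R^0$, and a constant $\kappa$ such that:

1. every encoder is differentiable at its error-free input;
2. $\|D(\mathbf R)-D(\mathbf R^0)\|\le\kappa\|\mathbf R-\mathbf R^0\|$ for all $\mathbf R$ near $\mathbf R^0$ that can arise with at most $s$ wrong evaluations per gradient.

This is required at only one point, and $\kappa$ may be arbitrarily large.

In the *$q$-ary model*, gradients and evaluations lie in $\{0,\dots,q-1\}^d$. Encoders are arbitrary maps into finite sets $\mathcal M_j$, and $C=\sum_j\log|\mathcal M_j|/(d\log q)$.

## 3 The Cost of Correcting Per-Gradient Errors

We state the lower bounds first and then the codes that meet them. All proofs are in Appendix A.

**Redundancy Bounds.** Against faulty nodes, redundancy and compression trade off additively. Against per-gradient errors, they trade off multiplicatively.

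**Theorem 1.** *Suppose a scheme tolerates $s$ errors per gradient. If it is well-conditioned, then $rC\ge e\,sB$. If it is linear, then $rC\ge 2e\,sB$. Both bounds also hold with $r$ replaced by the average of the $r_i$.*

The next bound needs no regularity, and it is exact at low redundancy.

**Theorem 2.** *Every scheme in the $q$-ary model that tolerates $s$ errors per gradient has $r\ge2s+1$ and*
$$C\ \ge\ \frac{rB}{r-2s}\,\min\Big\{1,\ \frac{2t}{r-2s}\Big\}\qquad\text{with } t=s .$$
*In particular, $rC\ge2sB$. Every linear scheme over the reals satisfies the displayed bound with $t=2s$.*

At $r=2s+1$ this gives $C\ge rB$, the cost of forwarding every evaluation.

**Optimal Coding Schemes.** Our codes split the batch into blocks of $b$ gradients and allocate each block to $r$ nodes. We deal out the blocks cyclically, so the numbers of blocks at different nodes differ by at most one. The PS decodes each block sum separately. It is therefore enough to describe one block, with gradients indexed by $[b]$ and nodes by $[r]$.

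Write each gradient and evaluation as a $d_0\times N$ matrix, $\mathbf G_i$ or $\mathbf Y_{j,i}$, padding with zeros if needed. Given $m_0\times d_0$ matrices $\mathbf L_{j,i}$, the *linear part* of the message of node $j$ is
$$\mathbf Z_j=\sum_{i=1}^b\mathbf L_{j,i}\mathbf Y_{j,i}.$$
Its *checksums* are the matrices
$$\mathbf Y_{j,i}\mathbf Z_j^\top,\qquad i\in[b].$$
The linear part has $m_0N$ entries and the checksums have $b\,d_0m_0$. The checksums are thus negligible for large $d$.

A set $J$ of nodes *decodes* a pattern $F$ if there are matrices $\mathbf M_j$ such that $\sum_{j\in J}\mathbf M_j\mathbf Z_j=\sum_i\mathbf G_i$ whenever the evaluations outside $F$ are correct.

**Definition 3.** The linear part is *$(t,u)$-decodable* if, for every $t$-pattern $F$, every $i\in[b]$ and every set $T$ of at most $u$ nodes, the set $\{j\notin T:(j,i)\notin F\}$ decodes $F$.

This definition concerns errors at known locations. A linear code handles unknown locations by doubling $t$. Checksums avoid the doubling.

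**Lemma 3.**

1. *A $(2s,0)$-decodable linear part tolerates $s$ errors per gradient.*
2. *An $(s,s)$-decodable linear part, sent with its checksums, tolerates $s$ errors per gradient and is well-conditioned.*

**Block Code.** Let $\mathbf a_j=(1,j,\dots,j^{k-1})^\top$, so that any $k$ of these vectors are independent. Take $d_0=k$ and $m_0=1$, and let $\mathbf Z_j=\mathbf a_j^\top\sum_i\mathbf Y_{j,i}$.

**Theorem 4.** *Let $r\le P$, $b\mid B$ and $k\mid d$. The block code tolerates $s$ errors per gradient in each of these cases:*

1. *without checksums, if $k\le r-2bs$, with $C=rB/(bk)$;*
2. *with checksums, if $k\le r-(b+1)s$, with $C=(1+bk^2/d)\,rB/(bk)$.*

With $b=1$ and $k=r-2s$, each gradient is coded separately and $C=rB/(r-2s)$. By Theorem 2, this is optimal for $r\le4s$, and optimal among linear schemes for $r\le6s$. Taking $b=2$ beats it as soon as $r>4s$ with checksums, and as soon as $r>6s$ without them. Both thresholds are therefore exact.

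**Remark 1.** For $k=1$, the checksummed code has a simple decoder: *among the complete messages sent by at least $s+1$ nodes, output the longest vector $\mathbf z$.*

To see this, let $\mathbf g$ be the block sum. At least $r-bs\ge s+1$ nodes make no error, so $\mathbf g$ is a candidate. For any candidate $\mathbf z$ and any $i$, some sender is honest and evaluated $\mathbf g_i$ correctly, so the $i$th checksum is $\langle\mathbf g_i,\mathbf z\rangle$. An honest sender's checksums add up to $\|\mathbf z\|^2$. Hence $\langle\mathbf g,\mathbf z\rangle=\|\mathbf z\|^2$, which gives $\|\mathbf g\|^2=\|\mathbf z\|^2+\|\mathbf g-\mathbf z\|^2$.

**Exterior Code.** In the block code, one error ruins a node's message for the block, so the adversary does best by placing one error per node. We now build a code in which each further error at a node destroys only a fraction of what remains.

Fix integers $t\ge1$ and $\ell\ge2$, and set
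$$n=\ell(\ell+2),\qquad b=\lfloor \ell r/t\rfloor,\qquad k=\big\lfloor r/e-\ell\sqrt{rt\ln n}\big\rfloor-2t .$$
Assume that $k\ge1$. Let $W=\mathrm{span}(\mathbf e_2,\dots,\mathbf e_n)$, and choose vectors $\mathbf v_1,\dots,\mathbf v_b\in\mathbf e_1+W$. View each column of a gradient as an element of $\Lambda^{\ell-1}W\otimes\mathbb R^k$, and define
$$\mathbf L_{j,i}(\mathbf x\otimes\mathbf c)=\langle\mathbf a_j,\mathbf c\rangle\ \mathbf v_i\wedge\mathbf x\ \in\ \Lambda^\ell\mathbb R^n .$$
Then $d_0=k\binom{n-1}{\ell-1}$ and $m_0=\binom n\ell$, so $m_0/d_0=(\ell+2)/k$.

An error in gradient $i$ adds a multiple of $\mathbf v_i$, in the wedge sense, which the PS can project away. An average node has at most $\ell$ errors, and after these projections at least a $1/e$ fraction of its message remains. The following lemma shows that the remaining pieces always fit together.

**Lemma 5.** *There are rational vectors $\mathbf v_i$ for which the exterior code is $(t,t)$-decodable.*

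Taking $t=s$ with checksums, or $t=2s$ without them, matches both bounds of Theorem 1.

**Theorem 6.** *For every $\varepsilon>0$ there is a constant $c$ with the following property. Suppose $cs\le r\le P$, $B\ge cr/s$ and $d\ge cr^3$. Then $s$ errors per gradient are tolerated at redundancy $r$ by*

1. *a well-conditioned scheme with quadratic encoders and $rC\le(e+\varepsilon)sB$;*
2. *a linear scheme with $rC\le(2e+\varepsilon)sB$.*

**Corollary 7.** *Let $B/P\to\infty$, with $sB\le P^2/6$ and $d\ge P^4$. Suppose each node may send at most $d$ real numbers. The least redundancy that tolerates $s$ errors per gradient is $(e+o(1))\,sB/P$ for well-conditioned schemes, and $(2e+o(1))\,sB/P$ for linear schemes.*

**Remark 2.** All our codes have integer coefficients after scaling. On $q$-ary inputs, a linear entry takes $\log q+O(1)$ bits and a checksum takes $2\log q+O(1)$ bits. As $q\to\infty$, the upper bounds therefore carry over to the $q$-ary model, with the negligible cost of the checksums doubled.

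## 4 Numerical Comparison

The table evaluates Theorems 2 and 4 at small redundancy. It lists $C/B$ for large $d$, with the best choice of $b$.

| $r$ | Lower bound, any encoders | Block code with checksums | Lower bound, linear | Linear block code |
|---|---|---|---|---|
| $2s+1$ | $2s+1$ | $2s+1$ | $2s+1$ | $2s+1$ |
| $4s$ | $2$ | $2$ | $2$ | $2$ |
| $5s$ | $10/9$ | $5/4$ | $5/3$ | $5/3$ |
| $6s$ | $3/4$ | $1$ | $3/2$ | $3/2$ |
| $10s$ | $5/16$ | $1/2$ | $5/8$ | $5/6$ |

For $B$ and $d$ large, the checksummed block code beats every linear scheme at every $r>4s$. For $r\le6s$ we saw this above. For $r>6s$, choose $b$ to be an integer nearest to $(r-s)/(2s)$, and $k=r-(b+1)s$. Then
$$bk\ \ge\ \frac{r(r-2s)}{4s}\ >\ \frac{(r-2s)^2}{4s},$$
so $rB/(bk)$ is below the linear bound of Theorem 2.

## 5 Conclusion and Open Problems

Redundancy $2s+1$ can support one vector per node, or it can correct $s$ errors in every gradient. It cannot do both unless the batch is very small. We determined the asymptotic cost of having both, and showed that it is twice as large for linear codes as for nonlinear ones.

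Two questions remain. First, for $q$-ary encoders with no regularity, we only place the constant between $2$ and $e$. Second, apart from Remark 1, our decoders for the checksummed and exterior codes search over error patterns and solve a linear system for each. We do not know whether the constant $e$ can be reached with polynomial-time decoding.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We first reduce both cases to a statement in linear algebra. Let $X=\bigoplus_j\mathbb R^{m_j}$. For $j\in V_i$, let $L_{j,i}:\mathbb R^d\to\mathbb R^{m_j}\subseteq X$ be the derivative of $E_j$ with respect to $\mathbf y_{j,i}$. The derivative is taken at $\mathbf G^0$ for a well-conditioned scheme, and anywhere for a linear one. Put $L_{j,i}=0$ for $j\notin V_i$. For $\delta\in(\mathbb R^d)^B$ and a pattern $F$, define
$$L\delta=\sum_{j,i}L_{j,i}\delta_i,\qquad \mathcal N_F=\sum_{(j,i)\in F}\operatorname{im}L_{j,i}.$$

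**Lemma 8.** *Let $t=s$ for a well-conditioned scheme and $t=2s$ for a linear scheme. If $F$ is a $t$-pattern and $L\delta\in\mathcal N_F$, then $\sum_i\delta_i=0$.*

*Proof.* Choose vectors $\mathbf n_{j,i}$ with $L\delta+\sum_{(j,i)\in F}L_{j,i}\mathbf n_{j,i}=0$.

In the well-conditioned case, take gradients $\mathbf G^0+\epsilon\delta$, and add the error $\epsilon\mathbf n_{j,i}$ to each evaluation in $F$. Then $\mathbf R-\mathbf R^0=o(\epsilon)$, while $D(\mathbf R)-D(\mathbf R^0)=\epsilon\sum_i\delta_i$. Definition 2 forces $\sum_i\delta_i=0$.

In the linear case, split $F$ into two $s$-patterns $F_1$ and $F_2$. Gradients $\delta$ with errors $\mathbf n_{j,i}$ on $F_1$ produce the same messages as zero gradients with errors $-\mathbf n_{j,i}$ on $F_2$. The two sums must therefore agree. ∎

We now define the potential. Let $\mathcal X=(X_1,\dots,X_P)$ be subspaces of a finite-dimensional space $Q$. Their *relation space* is
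$$\mathcal K=\Big\{(x_1,\dots,x_P)\in\bigoplus_jX_j:\ \sum_jx_j=0\text{ in }Q\Big\}.$$
Let $p_j$ be the projection to the $j$th coordinate. For a subspace $U\subseteq\mathcal K$, put $\sigma(U)=\sum_j\dim p_j(U)$. Then $\sigma(U)\ge\dim U$, and $\sigma$ is submodular:
$$\sigma(U+U')+\sigma(U\cap U')\le\sigma(U)+\sigma(U').$$
For $w\ge1$, define
$$\rho_w(U)=\big[\sigma(U)-\dim U\big]+(w-1)\big[\dim\mathcal K-\dim U\big],\qquad \Psi(\mathcal X)=\int_1^\infty\min_{U\subseteq\mathcal K}\rho_w(U)\,\frac{dw}{w^2}.$$

**Lemma 9.**

1. $0\le\Psi(\mathcal X)\le\frac1e\sum_j\dim X_j$.
2. *Let $\gamma\subseteq\mathcal K$ be a subspace, and let $\mathcal X^{(j)}$ consist of the images of $X_1,\dots,X_P$ in $Q/p_j(\gamma)$. Then*
$$\sum_{j=1}^P\big[\Psi(\mathcal X)-\Psi(\mathcal X^{(j)})\big]\ge\dim\gamma .$$

*Proof of 1.* Both brackets in $\rho_w$ are nonnegative, so $\Psi\ge0$. Let $m=\sum_j\dim X_j$ and $K=\dim\mathcal K\le m$. If $K=0$, then $\Psi=0$. Otherwise, the choices $U=0$ and $U=\mathcal K$ give
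$$\Psi\le\int_1^\infty\min\{(w-1)K,\ m-K\}\,\frac{dw}{w^2}=K\ln\frac mK\le\frac me .$$

*Proof of 2.* We proceed in three steps.

*Step 1: the effect of one quotient.* Fix $j$, and let $\mathcal K'$ be the relation space of $\mathcal X^{(j)}$. The natural map $\mathcal K\to\mathcal K'$ is onto. Indeed, any lift of a relation has its sum in $p_j(\gamma)\subseteq X_j$, and we can subtract this sum from the $j$th coordinate.

Let $U\subseteq\mathcal K$ have image $U'$. By surjectivity, the second bracket of $\rho_w$ is no larger for $U'$ than for $U$. The first bracket is the dimension of $\big(\bigoplus_l p_l(U)\big)/U$. This space maps onto the corresponding space for $U'$. The kernel of that map contains $p_j(\gamma\cap U)$, placed in coordinate $j$. This subspace meets $U$ only in $0$, because a relation cannot have exactly one nonzero coordinate. Hence
$$\rho_w(U')\le\rho_w(U)-\dim p_j(\gamma\cap U).$$
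Let $U(w)$ minimize $\rho_w$. Integrating and summing over $j$ gives
$$\sum_j\big[\Psi(\mathcal X)-\Psi(\mathcal X^{(j)})\big]\ \ge\ \int_1^\infty\sigma\big(\gamma\cap U(w)\big)\,\frac{dw}{w^2}.\tag{A.1}$$

*Step 2: the minimizers form a chain.* Minimizing $\rho_w$ is the same as minimizing $\sigma(U)-w\dim U$, which makes sense for all $w\ge0$. Suppose $U$ is a minimizer at $w$ and $\tilde U$ is a minimizer at $\tilde w>w$. Let $\Delta=\dim U-\dim(U\cap\tilde U)=\dim(U+\tilde U)-\dim\tilde U$. Minimality and submodularity give
$$\tilde w\Delta\le\sigma(U+\tilde U)-\sigma(\tilde U)\le\sigma(U)-\sigma(U\cap\tilde U)\le w\Delta .$$
So $\Delta=0$, that is, $U\subseteq\tilde U$.

The minimum is taken over finitely many distinct affine functions of $w$. It is attained by $U=0$ for $w<1$, and by $U=\mathcal K$ for large $w$. There are therefore breakpoints $1\le w_1<\dots<w_h$ and subspaces
$$0=U_0\subset U_1\subset\dots\subset U_h=\mathcal K$$
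such that $U_a$ is a minimizer on $[w_a,w_{a+1}]$. Here $w_0=0$ and $w_{h+1}=\infty$. We use these subspaces as $U(w)$.

*Step 3: evaluating the integral.* Put $\gamma_a=\gamma\cap U_a$, so that $\gamma_a\cap U_{a-1}=\gamma_{a-1}$. By submodularity and the minimality of $U_{a-1}$ at $w_a$,
$$\sigma(\gamma_a)-\sigma(\gamma_{a-1})\ \ge\ \sigma(\gamma_a+U_{a-1})-\sigma(U_{a-1})\ \ge\ w_a(\dim\gamma_a-\dim\gamma_{a-1}).$$
The integral in (A.1) equals $\sum_{a=1}^h[\sigma(\gamma_a)-\sigma(\gamma_{a-1})]/w_a$. It is therefore at least $\dim\gamma$. ∎

We can now prove the theorem. Let $t$ be as in Lemma 8. For a pattern $F$, put $Q_F=X/(\operatorname{im}L+\mathcal N_F)$. Let $\Psi_F$ be the potential of the images of the spaces $\mathbb R^{m_j}$ in $Q_F$. By Lemma 9, $\Psi_\emptyset\le Cd/e$.

Suppose $F$ is a $t$-pattern in which gradient $i$ occurs fewer than $t$ times. For $\mathbf x\in\mathbb R^d$, the images of $L_{1,i}\mathbf x,\dots,L_{P,i}\mathbf x$ in $Q_F$ form a relation, since their sum comes from $\operatorname{im}L$. Let $\gamma$ be the space of these relations.

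We claim that $\dim\gamma=d$. Suppose $\mathbf x$ gives the zero relation. Then for each $j\in V_i$ there is a $\delta^j$ with $L_{j,i}\mathbf x-L\delta^j\in\mathcal N_F$. This implies $L\delta^j\in\mathcal N_{F\cup\{(j,i)\}}$, so the components of $\delta^j$ sum to zero by Lemma 8. Let $\delta$ have $\mathbf x$ in position $i$ and zero elsewhere. Then $L(\delta-\sum_j\delta^j)\in\mathcal N_F$. A second use of Lemma 8 gives $\mathbf x=0$, which proves the claim.

For $j\in V_i$ we have $Q_F/p_j(\gamma)=Q_{F\cup\{(j,i)\}}$. For $j\notin V_i$ we have $p_j(\gamma)=0$. By Lemma 9, some $j\in V_i$ satisfies
$$\Psi_{F\cup\{(j,i)\}}\le\Psi_F-d/r_i .$$
Starting from $F=\emptyset$, perform this step $t$ times for each gradient. The potential stays nonnegative, so
$$\frac{Cd}{e}\ \ge\ td\sum_{i=1}^B\frac1{r_i}\ \ge\ \frac{tdB}{\bar r},$$
where $\bar r\le r$ is the average of the $r_i$. ∎

### A.2 Proof of Theorem 2

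For $S\subseteq A_j$, we define a quantity $h_j(S)$ that measures how much the evaluations in $S$ contribute to the message of node $j$.

- In the $q$-ary case, let $\mathbf Y$ be a uniformly random input to $E_j$, and set $h_j(S)=H\big(E_j(\mathbf Y)\mid \mathbf Y_{A_j\setminus S}\big)/(d\log q)$.
- In the linear case, set $h_j(S)=\frac1d\dim\sum_{i\in S}\operatorname{im}L_{j,i}$.

In both cases $h_j$ is nondecreasing, $h_j(\emptyset)=0$, and $\sum_jh_j(A_j)\le C$.

**Lemma 10.** *Fix a gradient $i$ and a set $T\subseteq V_i$ with $|T|\le2s$, and let $J=V_i\setminus T$. For $j\in J$, let $S_j\subseteq A_j\setminus\{i\}$, with each gradient lying in at most $t$ of these sets. Then*
$$\sum_{j\in J}\big[h_j(S_j\cup\{i\})-h_j(S_j)\big]\ge1 .$$

*Proof.* We begin with the $q$-ary case. Draw the gradients $\mathbf G$ uniformly. At each node $j\in J$, replace the evaluations in $S_j$ by independent uniform vectors. Let $\mathbf z_J$ be the messages of these nodes, and let $\mathbf G_{-i}$ be the gradients other than $\mathbf g_i$.

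We claim that $(\mathbf G_{-i},\mathbf z_J)$ determines $\mathbf g_i$. Otherwise there are two outcomes with the same $(\mathbf G_{-i},\mathbf z_J)$ but different values $\mathbf g\ne\mathbf g'$ of gradient $i$. Split $T$ into two parts of size at most $s$. In both outcomes, let the first part evaluate gradient $i$ as $\mathbf g$ and the second part as $\mathbf g'$. All remaining evaluations are correct. Both attacks have $s$-patterns and produce identical messages, but the sums differ. This contradicts Definition 1.

The messages are independent given $\mathbf G$. Therefore
$$d\log q=I(\mathbf g_i;\mathbf z_J\mid\mathbf G_{-i})\le\sum_{j\in J}\big[H(\mathbf z_j\mid\mathbf G_{-i})-H(\mathbf z_j\mid\mathbf G)\big].$$
The $j$th term equals $d\log q\,[h_j(S_j\cup\{i\})-h_j(S_j)]$.

In the linear case, apply Lemma 8 to the $2s$-pattern formed by the sets $S_j$ and the pairs $(j,i)$ with $j\in T$. It shows that the map
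$$\mathbf x\mapsto\Big(L_{j,i}\mathbf x\ \bmod\sum_{i'\in S_j}\operatorname{im}L_{j,i'}\Big)_{j\in J}$$
is injective. Its $j$th component has rank $d\,[h_j(S_j\cup\{i\})-h_j(S_j)]$, and these ranks must sum to at least $d$. ∎

If $r_i\le2s$, the choice $T=V_i$ contradicts Lemma 10. So $r_i\ge2s+1$ for every $i$.

Put $\theta=\min\{1,2t/(r-2s)\}$. Let $S_j^x$ contain each element of $A_j$ independently with probability $x$. For $i\in A_j$, define
$$\mu_{j,i}=\frac1\theta\int_0^\theta\mathbb E\big[h_j(S_j^x\cup\{i\})-h_j(S_j^x\setminus\{i\})\big]\,dx .$$
The sum of the integrands over $i\in A_j$ is the derivative of $\mathbb E\,h_j(S_j^x)$ with respect to $x$. Hence
$$\theta\sum_{i\in A_j}\mu_{j,i}=\mathbb E\,h_j(S_j^\theta)\le h_j(A_j).\tag{A.2}$$

Fix $i$ and a set $T\subseteq V_i$ with $|T|=2s$, and let $J=V_i\setminus T$. We construct random variables $(x_j)_{j\in J}$, each uniform on $[0,\theta]$, whose sum is always at most $t$. If $|J|=1$, this is immediate. Otherwise, divide $J$ into pairs and at most one triple. With $\zeta$ uniform on $[0,1)$ and braces denoting fractional parts, use
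$$\theta\,(\zeta,\ 1-\zeta)\quad\text{on a pair},\qquad \theta\,\big(\zeta,\ \{\zeta+\tfrac12\},\ 1-\{2\zeta\}\big)\quad\text{on the triple}.$$
The total is always $|J|\theta/2\le t$.

Next, place half-open intervals of lengths $x_j$ end to end inside $[0,t)$. For each gradient $i'\ne i$, draw an independent uniform shift $\eta_{i'}\in[0,1)$. Put $i'$ in $S_j$ if $i'\in A_j$ and the $j$th interval meets $\eta_{i'}+\mathbb Z$. Each gradient then lies in at most $t$ of the sets. Given the $x_j$, each $S_j$ is distributed as $S_j^{x_j}\setminus\{i\}$.

Taking expectations in Lemma 10 gives $\sum_{j\in J}\mu_{j,i}\ge1$. Averaging over $T$ gives
$$\sum_{j\in V_i}\mu_{j,i}\ \ge\ \frac{r_i}{r_i-2s}\ \ge\ \frac r{r-2s}.$$
Summing over $i$ and using (A.2), we obtain $C\ge\theta\,rB/(r-2s)$. Since $\theta\ge2s/r$, this also gives $rC\ge2sB$. ∎

### A.3 Proof of Lemma 3

Consider two attacks, on gradients $\mathbf G_i$ and $\mathbf G_i'$, with $s$-patterns $F$ and $F'$, that produce the same received messages. Let $\mathbf\Sigma$ and $\mathbf\Sigma'$ be the two block sums. It suffices to prove $\mathbf\Sigma=\mathbf\Sigma'$, since the PS can then output the sum of any explanation of what it received.

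For part 1, the set $J=\{j:(j,1)\notin F\cup F'\}$ decodes the $2s$-pattern $F\cup F'$. It contains no adversarial node of either attack. Hence $\mathbf\Sigma=\sum_{j\in J}\mathbf M_j\mathbf Z_j=\mathbf\Sigma'$.

For part 2, fix $i$ and let $J=\{j:(j,i)\notin F\cup F'\}$. In both attacks, every node in $J$ is honest and evaluates gradient $i$ correctly. Comparing its $i$th checksums gives
$$(\mathbf G_i-\mathbf G_i')\,\mathbf Z_j^\top=0\qquad\text{for all }j\in J .$$
Apply Definition 3 with $T=\{j:(j,i)\in F'\}$. It shows that $J$ decodes $F$, so $\mathbf\Sigma=\sum_{j\in J}\mathbf M_j\mathbf Z_j$. Therefore $(\mathbf G_i-\mathbf G_i')\mathbf\Sigma^\top=0$.

Summing over $i$ gives $(\mathbf\Sigma-\mathbf\Sigma')\mathbf\Sigma^\top=0$. By symmetry, $(\mathbf\Sigma-\mathbf\Sigma')\mathbf\Sigma'^\top=0$. Subtracting and taking the trace gives $\|\mathbf\Sigma-\mathbf\Sigma'\|_F^2=0$.

It remains to check Definition 2. The encoders are polynomials. Error-free messages are consistent with every pattern. So if $\mathbf R$ arises under the pattern $F$, the change in the decoded sum is $\sum_j\mathbf M_j(\mathbf Z_j-\mathbf Z_j^0)$, where the $\mathbf M_j$ depend only on $F$. There are finitely many patterns, so a single $\kappa$ works. ∎

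### A.4 Proof of Theorem 4

A $t$-pattern on a block touches at most $bt$ nodes. If $k\le r-bt-u$, then at least $k$ untouched nodes remain after any $u$ nodes are removed. Their vectors $\mathbf a_j$ span $\mathbb R^k$, so they decode the pattern. The block code is therefore $(t,u)$-decodable. Now apply Lemma 3 with $(t,u)=(2s,0)$ and with $(t,u)=(s,s)$.

There are $B/b$ blocks. For each one, $r$ nodes send $d/k$ numbers each, and $bk$ more if checksums are used. This gives the stated values of $C$. ∎

### A.5 Proof of Lemma 5

We choose the $\mathbf v_i$ so that every set $J$ of at least $r-2t$ nodes decodes every $t$-pattern $F$. This implies $(t,t)$-decodability. All columns are coded in the same way, so we take $N=1$.

*Step 1: a determinant condition.* Define
$$\xi=\sum_{i=1}^b\mathbf v_i\wedge\mathbf G_i\ \in\ \Lambda^\ell\mathbb R^n\otimes\mathbb R^k .$$
Since $\mathbf v_i\in\mathbf e_1+W$, the part of $\xi$ involving $\mathbf e_1$ is $\mathbf e_1\wedge\sum_i\mathbf G_i$. It is therefore enough to recover $\xi$ linearly.

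If $|S_j|<n$, let $\Pi_j$ be the orthogonal projection onto the orthogonal complement of $\{\mathbf v_i:i\in S_j\}$. Otherwise let $\Pi_j=0$. The message $\mathbf Z_j$ equals $(I\otimes\mathbf a_j^\top)\xi$ plus terms of the form $\mathbf v_i\wedge\mathbf x$ with $i\in S_j$. The map $\Lambda^\ell\Pi_j$ annihilates these terms. Hence
$$\sum_{j\in J}\big((\Lambda^\ell\Pi_j)\mathbf Z_j\big)\otimes\mathbf a_j=\Phi\,\xi,\qquad\text{where }\ \Phi=\sum_{j\in J}\Lambda^\ell\Pi_j\otimes\mathbf a_j\mathbf a_j^\top .$$
So $J$ decodes $F$ whenever $\det\Phi\ne0$.

Now let the $\mathbf v_i$ range over all of $\mathbb R^n$. On the set where any $n$ or fewer of them are independent, $\det\Phi$ is a rational function of their entries. We will show that it is not identically zero for each fixed pair $(F,J)$. There are finitely many pairs, so some integer choice of the $\mathbf v_i$ then works for all of them and has nonzero first coordinates. Dividing each $\mathbf v_i$ by its first coordinate changes no $\Pi_j$, and gives the required vectors.

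*Step 2: a degeneration.* Fix $(F,J)$. Draw independent weights $\omega_{i,a}$, uniform on $[0,1]$, for $i\in[b]$ and $a\in[n]$. Put
$$\mathbf v_i(\lambda)=\big(e^{\lambda\omega_{i,1}},\dots,e^{\lambda\omega_{i,n}}\big).$$
Almost surely, distinct injections $\tau$ from a given subset of $[b]$ into $[n]$ have distinct total weights $\sum_i\omega_{i,\tau(i)}$. If $|S_j|<n$, let $I_j$ be the image of the heaviest injection $S_j\to[n]$. Otherwise let $I_j=[n]$.

Suppose $|S_j|<n$, and expand $\bigwedge_{i\in S_j}\mathbf v_i(\lambda)$ as a signed sum over injections. As $\lambda\to\infty$, the heaviest term dominates. The same argument shows that any $n$ or fewer of the vectors are independent for large $\lambda$. It follows that the span of $\{\mathbf v_i(\lambda):i\in S_j\}$ converges to the coordinate subspace indexed by $I_j$.

In all cases, then, $\Lambda^\ell\Pi_j$ converges to the diagonal matrix whose entry at $\alpha$ is $1$ if $\alpha\cap I_j=\emptyset$, and $0$ otherwise. So $\Phi$ converges to a block diagonal matrix with one block
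$$\sum_{j\in J:\ \alpha\cap I_j=\emptyset}\mathbf a_j\mathbf a_j^\top$$
for each $\ell$-subset $\alpha$. Such a block is invertible if it has at least $k$ terms. It remains to find weights for which
$$\nu_\alpha=\big|\{j\in[r]:\alpha\cap I_j=\emptyset\}\big|\ \ge\ k+2t\qquad\text{for every }\alpha .\tag{A.3}$$

*Step 3: counting.* By symmetry, $I_j$ is a uniformly random subset of $[n]$ of its size. Hence $\mathbb E\,\nu_\alpha=\sum_jf(|S_j|)$, where
$$f(x)=\binom{n-x}{\ell}\Big/\binom n\ell\quad\text{for }0\le x\le n,\qquad f(x)=0\quad\text{for }x>n .$$
The differences $f(x)-f(x+1)$ are nonnegative and nonincreasing, so $f$ is convex and nonincreasing on the nonnegative integers. Also $\sum_j|S_j|\le tb\le\ell r$. Using a supporting line of $f$ at $\ell$, and the inequality $n-\ell+1>\ell(\ell+1)$, we get
$$\mathbb E\,\nu_\alpha\ \ge\ rf(\ell)=r\prod_{a=0}^{\ell-1}\Big(1-\frac\ell{n-a}\Big)\ \ge\ r\Big(1-\frac1{\ell+1}\Big)^\ell\ \ge\ \frac re .$$

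The rows $\omega_{i,\cdot}$ are independent. Changing one row changes at most $t$ of the sets $I_j$, and so changes $\nu_\alpha$ by at most $t$. McDiarmid's inequality [McD89] states that such a function of $b$ independent variables falls $\Delta$ or more below its mean with probability at most $\exp(-2\Delta^2/(bt^2))$.

Take $\Delta=\ell\sqrt{rt\ln n}$. Since $bt^2\le\ell rt$, this probability is at most $n^{-2\ell}$. There are at most $n^\ell$ sets $\alpha$. So with positive probability, every $\nu_\alpha$ exceeds $r/e-\Delta\ge k+2t$, which is (A.3).

For such weights, $\det\Phi\ne0$ at $\mathbf v_i(\lambda)$ for all large $\lambda$. ∎

### A.6 Proof of Theorem 6 and Corollary 7

Use the exterior code with $t=s$ and checksums, or with $t=2s$ and no checksums. Pad the last block with zero gradients. By Lemmas 3 and 5, both schemes tolerate $s$ errors per gradient, and the first is well-conditioned.

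Fix $\ell$ and let $c\to\infty$. Uniformly over the allowed parameters,
$$k=(1-o(1))\frac re,\qquad b=(1-o(1))\frac{\ell r}t,\qquad \Big\lceil\frac Bb\Big\rceil=(1+o(1))\frac{tB}{\ell r}.$$
Both $b$ and $d_0$ are $O(r)$, and $d\ge cr^3$. The number of entries that a node sends for one block is therefore at most
$$m_0\big(\lceil d/d_0\rceil+bd_0\big)=(1+o(1))\frac{\ell+2}{k}\,d .$$
Each block is allocated to $r$ nodes, so
$$C\le(1+o(1))\,e\Big(1+\frac2\ell\Big)\frac{tB}{r}.$$
Choosing first $\ell$ and then $c$ large enough proves Theorem 6.

In Corollary 7 we have $C\le P$, so the lower bounds follow from Theorem 1. For the upper bounds, fix $0<\varepsilon\le0.05$ and $\ell>2/\varepsilon$, and take
$$r=\big\lceil(1+\varepsilon)\,e\,tB/P\big\rceil .$$
The hypotheses imply that $P\to\infty$ and that eventually $r\le P$. They also imply that $r/s$, $sB/r$ and $d/r^3$ all tend to infinity. The estimate above gives
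$$\frac CP\le(1+o(1))\frac{1+2/\ell}{1+\varepsilon},$$
which is eventually bounded away from $1$ from below.

With blocks dealt out cyclically, each node receives within one of $r\lceil B/b\rceil/P$ blocks, and this number tends to infinity. Every node therefore sends $(1+o(1))Cd/P\le d$ numbers. Letting $\varepsilon\to0$ completes the proof. ∎
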